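\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Adv}{Z_{\mathrm{Adv}}}

\title{A duality-free proof that robust incremental linear programming is a linear program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nasrabadi and Orlin showed that a linear program with budgeted cost uncertainty and incremental recourse can be written as a single linear program. Their proof applies strong duality twice, and the shorter argument used in later work applies the minimax theorem and then strong duality. We give a proof that uses neither theorem. We minimize the squared violation of the desired inequalities and observe that a nonzero residual would give the adversary a move better than its best one. We also give a short proof of their hardness theorem for the robust incremental shortest path problem. It raises the inapproximability factor from $2$ to $\nu^{1-\varepsilon}$ on networks with $\nu$ nodes, even when only one arc may be added.
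\end{abstract}

\section{Introduction}

A plan made under uncertainty can often be revised once the data are known, but only to a limited extent. Protecting such a plan against the worst case leads to a problem with three alternating levels of optimization. The main theorem of Nasrabadi and Orlin \cite[Theorem~1]{NO} says that for linear programs with a continuous uncertainty budget, the three levels collapse to one. This paper proves that theorem from first principles. We begin with the model and then discuss the existing proofs.

\paragraph{Problem description}
A decision maker picks $x$ from a feasible set $\cS\subseteq\R^n$ and pays $d^Tx$. An adversary then picks a cost vector $c$ from a set $\cU$. Finally, the decision maker moves to a point $y$ in the \emph{incremental set} $\cS_x\subseteq\cS$ and pays $c^Ty$. The \emph{robust incremental problem} is
\begin{equation}\label{eq:RI}
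\min_{x\in\cS}\ d^Tx+\Adv(x),
\qquad\text{where}\qquad
\Adv(x):=\max_{c\in\cU}\ \min_{y\in\cS_x}\ c^Ty .
\end{equation}

\paragraph{Literature review}
Problem~\eqref{eq:RI} is a form of the recoverable robustness of Liebchen \emph{et al.}~\cite{LLMS}. We know of two routes to its linear formulation. Nasrabadi and Orlin dualize the innermost program, merge the result with the adversary's program, and dualize again. The shorter route exchanges the inner maximum and minimum by the minimax theorem and then dualizes the maximum. Goerigk \emph{et al.}~\cite[Section~4]{GKZ} do this for a closely related two-stage model, and their argument transfers directly. The exchange also appears in \cite[Proposition~A.4]{SGW} and \cite[Theorem~1]{BG}. Each route makes two appeals to a duality or minimax theorem.

Our tool is classical: multipliers can be read off from squared constraint violations. McShane~\cite{McS} derived the Lagrange multiplier rule this way, and Korman \emph{et al.}~\cite{KMS} used a quadratic penalty for linear programming duality. Dax~\cite{Dax} and Contesse \emph{et al.}~\cite{CHP} obtained theorems of the alternative from least squares. We claim no novelty for this device. Our observation is that in Problem~\eqref{eq:RI} a single residual is already a move of the adversary, so one elementary step replaces both appeals.

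For shortest paths, B\"using~\cite{Bus} and Nasrabadi and Orlin~\cite{NO} derived hardness from the 2-disjoint-paths problem. Jackiewicz \emph{et al.}~\cite{JKZ} excluded every constant approximation factor under a continuous budget, even in acyclic networks. Their proof uses the PCP theorem and lets the number of added arcs grow with the input. From them we take the idea of forcing the adversary to divide its budget among many alternatives. Amplifying a gap with many copies of a disjoint-paths instance is an idea used by Bj\"orklund \emph{et al.}~\cite{BHK} for longest paths.

\paragraph{Modeling assumptions and notation}
Let $\bar c\in\R^n$, $\hat c\in\R^n_+$ and $\Gamma,K\ge0$. We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $a_+$ for $\max\{a,0\}$, taken coordinatewise for vectors. The two uncertainty sets of \cite{NO} are
\begin{align*}
\cU_1&:=\{\bar c+\delta:\ 0\le\delta\le\hat c,\ \one^T\delta\le\Gamma\},\\
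\cU_2&:=\{(\bar c_i+\delta_i\hat c_i)_{i=1}^n:\ \delta\in\{0,1\}^n,\ \one^T\delta\le\Gamma\}.
\end{align*}
Statements about running time assume rational data.

\paragraph{Our contribution}
\begin{enumerate}
\item We prove \cite[Theorem~1]{NO}, with the same hypotheses and the same linear program. The equivalence uses only that a continuous function attains its minimum on a compact set, and that at a minimum the derivative in a feasible direction is nonnegative.
\item We prove and strengthen the shortest path hardness results \cite[Theorems~4 and~5]{NO} with a single reduction.
\end{enumerate}
The two parts are independent. Table~\ref{tab} compares the proofs of the main theorem.

\begin{table}[ht]
\centering
\caption{What each proof of the linear formulation relies on}\label{tab}
\medskip
\begin{tabular}{|l|l|}
\hline
Proof & Tools\\
\hline
Nasrabadi and Orlin \cite{NO} & strong duality, twice\\
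Exchange argument, as in \cite{GKZ} & minimax theorem, then strong duality\\
Section~\ref{sec:LP} & one derivative at a minimum\\
\hline
\end{tabular}
\end{table}

\section{Robust-Incremental Linear Programming}\label{sec:LP}

Throughout this section,
\begin{equation}\label{eq:sets}
\cS=\{x\in\R^n_+: Ax=b\},\qquad
\cS_x=\Big\{y\in\cS:\ \sum_{i=1}^n|x_i-y_i|\le K\Big\},\qquad
\cU=\cU_1 .
\end{equation}
Fix $x\in\cS$. The set $\cS_x$ is convex and compact and contains $x$, so $Z:=\Adv(x)$ is finite. For $w=(y,\beta,q)$ in the convex set $W:=\cS_x\times\R_+\times\R^n_+$, put
\[
f(w):=\bar c^Ty+\Gamma\beta+\hat c^Tq,
\qquad
g(w):=y-\beta\one-q .
\]
We claim that
\begin{equation}\label{eq:claim}
Z=\min\{f(w):\ w\in W,\ g(w)\le0\}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:claim}]
Let $w\in W$ with $g(w)\le0$. Every $\bar c+\delta\in\cU_1$ satisfies $\delta^Ty\le\delta^T(\beta\one+q)\le\Gamma\beta+\hat c^Tq$, so $Z\le f(w)$.

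It remains to find a point of $W$ with $f\le Z$ and $g\le0$. Let $w^*$ minimize the squared violation
\[
\Phi(w):=\big((f(w)-Z)_+\big)^2+\|g(w)_+\|^2
\]
over $W$. A minimizer exists by compactness: if $R$ bounds all coordinates on $\cS_x$, then lowering to $R$ any of $\beta,q_1,\dots,q_n$ that exceeds $R$ does not increase $\Phi$. Denote the residuals by $\lambda:=(f(w^*)-Z)_+$ and $u:=g(w^*)_+$. We show that they vanish.

For any $w\in W$, the derivative of $\Phi$ at $w^*$ in the direction $w-w^*$ is nonnegative. Since $(a_+)^2$ has derivative $2a_+$, this says that $\lambda\,(f(w)-f(w^*))+u^T(g(w)-g(w^*))\ge0$. Substituting $\lambda f(w^*)=\lambda Z+\lambda^2$ and $u^Tg(w^*)=\|u\|^2$ gives
\begin{equation}\label{eq:key}
(\lambda\bar c+u)^Ty+(\lambda\Gamma-\one^Tu)\,\beta+(\lambda\hat c-u)^Tq
\ \ge\ \lambda Z+\lambda^2+\|u\|^2
\qquad\text{for all }(y,\beta,q)\in W.
\end{equation}
As $\beta$ and each $q_i$ can be arbitrarily large, their coefficients are nonnegative. Thus
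\[
\one^Tu\le\lambda\Gamma,\qquad 0\le u\le\lambda\hat c .
\]
If $\lambda>0$, these inequalities say that $c:=\bar c+u/\lambda$ lies in $\cU_1$. Setting $\beta=0$ and $q=0$ in \eqref{eq:key} then gives $c^Ty\ge Z+\lambda$ for every $y\in\cS_x$, contrary to the definition of $Z$. Hence $\lambda=0$, and $0\le u\le\lambda\hat c$ gives $u=0$.
\end{proof}

To write \eqref{eq:claim} with linear constraints, note that $\cS_x$ consists exactly of the points $y=x+z^+-z^-$ with
\[
A(z^+-z^-)=0,\qquad \one^T(z^++z^-)\le K,\qquad z^-\le x,\qquad z^+,z^-\ge0 .
\]
Indeed, these conditions imply $Ay=b$, $y\ge0$ and $\sum_i|x_i-y_i|\le K$. Conversely, for $y\in\cS_x$ they hold with $z^+=(y-x)_+$ and $z^-=(x-y)_+$. They are linear in $(x,z^+,z^-)$ jointly. Substituting in \eqref{eq:claim}, adding $d^Tx$ and letting $x$ vary, we obtain the theorem.

\begin{theorem}[Nasrabadi and Orlin]\label{thm:LP}
With the sets \eqref{eq:sets}, Problem~\eqref{eq:RI} is equivalent to the linear program
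\begin{equation}\label{eq:LP}
\begin{aligned}
\min\quad & d^Tx+\bar c^T(x+z^+-z^-)+\Gamma\beta+\hat c^Tq\\
\mathrm{s.t.}\quad & Ax=b,\qquad A(z^+-z^-)=0,\\
& \one^T(z^++z^-)\le K,\qquad z^-\le x,\\
& x+z^+-z^-\le\beta\one+q,\\
& x,z^+,z^-,q\ge0,\qquad \beta\ge0 .
\end{aligned}
\end{equation}
More precisely, for each $x\in\cS$ the minimum over the remaining variables is attained and equals $d^Tx+\Adv(x)$. In particular, Problem~\eqref{eq:RI} is solvable in polynomial time.
\end{theorem}

The last assertion holds because \eqref{eq:LP} has polynomial size and rational linear programs are solvable in polynomial time~\cite{Kha}. Since the equality holds for each $x$, the two problems have the same optimal vectors $x$, and they are infeasible or unbounded together. This finishes the proof of the main theorem. The next two remarks compare it with the earlier arguments.

\paragraph{If strong duality is granted}
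The earlier proofs take strong duality as known. With that allowance, our argument needs it once and the minimization of $\Phi$ can be dropped. In multiplier form, duality says that if $W$ is a polyhedron, $f$ and $g$ are affine, and $V=\min\{f(w):w\in W,\ g(w)\le0\}$ is finite, then $f+\delta^Tg\ge V$ on $W$ for some $\delta\ge0$. Our program is feasible (take $q=y$) and has $V\ge Z$, so
\[
(\bar c+\delta)^Ty+(\Gamma-\one^T\delta)\,\beta+(\hat c-\delta)^Tq\ \ge\ V\qquad\text{on }W.
\]
Large $\beta$ and $q$ show that $\bar c+\delta\in\cU_1$, and then $\beta=0$, $q=0$ gives $Z\ge V$.

This version also covers an arbitrary nonempty polytope of costs, written as $\{\bar c+\delta:0\le\delta\le\hat c,\ D\delta\le h\}$. One replaces $\beta$ by a vector $p\ge0$, the term $\Gamma\beta$ by $h^Tp$, and $\beta\one$ by $D^Tp$.

\paragraph{The theorem contains the minimax theorem}
Let $M$ be a matrix with positive entries, and let $\cS=\{(v,p)\ge0: v=Mp,\ \one^Tp=1\}$. Take $K$ so large that $\cS_x=\cS$ for all $x$. Set $d=\bar c=0$ and $\Gamma=1$, and let $\hat c$ be $1$ on the coordinates of $v$ and $0$ on those of $p$. Then \eqref{eq:RI} has value $\max_\delta\min_p\delta^TMp$ and \eqref{eq:LP} has value $\min_p\max_i(Mp)_i$, where $\delta$ and $p$ range over probability vectors. Every proof of Theorem~\ref{thm:LP} therefore yields the minimax theorem for matrix games. The exchange argument quotes this part of the difficulty, whereas \eqref{eq:key} proves it.

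\section{Robust-Incremental Shortest Path Problem}\label{sec:SP}

Now let $\cS$ be the set of simple $s$--$t$ paths in a directed network. The incremental set of a path $P^0$ consists of the paths $P\in\cS$ with at most $K$ arcs outside $P^0$. Theorem~4 of \cite{NO} states that under $\cU_1$ this problem is NP-hard to approximate within a factor of $2$, and Theorem~5 states that it is NP-hard under $\cU_2$. Both are asserted already for $\Gamma=K=1$.

We start from the same problem as \cite{NO}. An instance of the \emph{2-disjoint-paths problem} is a directed graph $G$ with four distinct nodes $s_1,t_1,s_2,t_2$. The question is whether $G$ has an $s_1$--$t_1$ path and an $s_2$--$t_2$ path with no common node. This problem is NP-complete~\cite{FHW}.

\begin{theorem}\label{thm:SP}
Consider the robust incremental shortest path problem with $\Gamma=K=1$ and $d=\bar c=0$, on networks with $\nu$ nodes. Under $\cU_1$, it is NP-hard to approximate within any constant factor, and within $\nu^{1-\varepsilon}$ for any fixed $\varepsilon\in(0,1)$. Under $\cU_2$, it is NP-hard to distinguish optimal value $0$ from optimal value $1$.
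\end{theorem}

\begin{proof}
Let $G$ be a 2-disjoint-paths instance with $n$ nodes. We may assume that $t_1$ is reachable from $s_1$. Take $r\ge2$ disjoint copies of $G$. To copy $i$ add a \emph{marked} node $v_i$ and the arcs $(t_1,v_i)$ and $(v_i,s_2)$. For $i<r$, add an arc from $t_2$ in copy $i$ to $s_1$ in copy $i+1$. The source $s$ is the node $s_1$ of the first copy. Finally, add a sink $t$ and an \emph{exit} arc $(v_i,t)$ for each $i$. Let $\hat c$ be $1$ on the exits and $0$ elsewhere, so that the cost of an $s$--$t$ path is the cost of its exit.

Suppose that $P^0$ visits $k$ marked nodes; necessarily $k\ge1$. If $v_i$ lies on $P^0$, then following $P^0$ to $v_i$ and exiting there uses at most one new arc. If it does not, then exiting at $v_i$ requires two new arcs, one into $v_i$ and one out of it. So exactly $k$ exits are available, and the decision maker pays for the cheapest. Under $\cU_1$, the adversary does best by dividing its budget equally among them, so $\Adv(P^0)=1/k$. Under $\cU_2$, it can raise only one exit, so $\Adv(P^0)$ is $1$ if $k=1$ and $0$ otherwise.

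If $G$ has the two disjoint paths, then using them in every copy gives a path with $k=r$. Conversely, suppose that a simple path from $s$ visits $v_i$ and $v_j$ with $i<j$. Its part in copy $i$ runs from $s_1$ through $t_1,v_i,s_2$ to $t_2$, and deleting $v_i$ leaves the two disjoint paths. Hence a ``no'' instance has optimal value $1$ under both sets. A ``yes'' instance has optimal value $1/r$ under $\cU_1$ and $0$ under $\cU_2$.

A constant $r$ gives the claims about constant factors and about $\cU_2$; for the factor $2$, take $r=3$. For the remaining claim take $r=(n+2)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $n$. Then $\nu=r(n+1)+1\le r^{1+\varepsilon}$, and so $\nu^{1-\varepsilon}<r$.
\end{proof}

For $K=1$, an incremental path other than $P^0$ is determined by its new arc. Under $\cU_1$, the value $\Adv(P^0)$ is therefore the optimum of a linear program of polynomial size: maximize $\theta$ subject to $c\in\cU_1$ and to each incremental path costing at least $\theta$. So the decision problem lies in NP, and by Theorem~\ref{thm:SP} it is NP-complete.

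Theorem~\ref{thm:SP} also repairs a step in the December 2013 version of \cite{NO}, whose proof of Theorem~4 assigns the value $1/2$ to ``yes'' instances. If $G$ consists only of the arcs $(s_1,t_1)$ and $(s_2,t_2)$, the network built there is a series of three blocks, each with two parallel routes. One new arc changes the route in at most one block. An adversary who puts $1/3$ on an arc of $P^0$ in each block therefore forces a cost of at least $2/3$. That construction thus guarantees a gap of at most $3/2$, although the statement it was meant to prove is true.

\section{Conclusions}

The linear formulation of robust incremental linear programming follows from the single inequality \eqref{eq:key}, with no appeal to duality, separation or the minimax theorem. The proof of \eqref{eq:claim} uses only that $\cS_x$ is a nonempty compact convex subset of $\R^n_+$, so it applies unchanged to any other incremental set of that kind. For shortest paths, counting the available exits gives the two hardness theorems at once, with a stronger bound. We have not revisited the other results of \cite{NO}, such as those on minimum cost flows and spanning trees.

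\end{document}
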